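\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Corr}{Corollary}
\newtheorem{Rq}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{0}}

\title{Covariance of powers of Brown--Resnick fields and rates of spatial diversification: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insured wind losses can be modelled by powers of a Brown--Resnick random field. We give a short proof of Koch's formula for the covariance of powers $\beta_1,\beta_2<1/2$ of such a field, with standard Fr\'echet margins and any variogram. We sort the storms that generate the field into two classes. The formula then follows from a comparison of two independent exponential variables and one differentiation, without the bivariate density. The same sorting, combined with the Harris inequality and Newman's block argument, also gives a short proof of Koch's rates of spatial diversification. For a measurable Brown--Resnick field with power variogram and constant generalized extreme-value margins of shape $\xi$, raised to a positive integer power $\beta$ with $\beta\xi<1/2$, the orders are $-2$ for variance, $-1$ for value-at-risk (at levels other than $1/2$) and $-1$ for expected shortfall.

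\medskip
\noindent\textbf{Key words:} Brown--Resnick random field; Central limit theorem; Powers of max-stable random fields; Spatial diversification; Spatial risk measures; Wind damage.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60F05; 60G60; 60G70; 91G70.
\end{abstract}

\section{Introduction}

A single windstorm damages property over a wide area. An insurer therefore needs to know how strongly the losses at two sites are correlated, and how fast its risk per unit area falls as its portfolio spreads.

Koch (2019a) studied both questions for a cost that is a power of a Brown--Resnick field. The main theorem of that paper (Theorem 1, extended to general margins in Theorem 2) expresses the covariance of two powers of the field as a single integral. Its proof imports the bivariate density of the Smith field from Padoan et al.\ (2010), transfers it to the Brown--Resnick field, changes variables in a double integral and integrates out the radius. Koch (2022) restates the theorem for H\"usler--Reiss vectors and uses the same radius/angle approach. The answer to the second question (Koch, 2019a, Theorem 5, Point 3, Theorem 6 and Theorem 7, Point 2) rests on the central limit theorem (CLT) of Koch et al.\ (2019). That theorem, which covers more general max-stable fields, relies in turn on the CLT of Bolthausen (1982), on the mixing bounds of Dombry and Eyi-Minko (2012) and on estimates for suprema of the spectral field over distant cubes.

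Our aim is to prove these results more simply and under their original assumptions. First, we derive the covariance formula, for powers below $1/2$ and any variogram, directly from the definition of the field. Its integrand turns out to be a power of the integration variable times the derivative of an elementary function, and that function comes from comparing two independent exponential variables. Then, we use the same two variables to bound covariances, and deduce the rates of diversification under an integrability condition that power variograms satisfy. No mixing theory, sample continuity or estimate of suprema is needed. Neither is monotonicity of the damage function, which can fail for even powers. We do not revisit the other results of Koch (2019a), such as those on translation invariance and sub-additivity.

The tools are classical. Independence of a maximum and of the class that attains it is familiar from competing risks and choice models (e.g., Resnick and Roy, 1990). Ghoudi et al.\ (1998) found the joint law of the ratio and a radial variable for bivariate extreme-value vectors, and Wang (2012) studied the ratio through a spectral decomposition of the kind used here. We claim no novelty for Lemma~\ref{Lem_Split}, only for the shorter proofs built on it. Our coupling is an elementary two-site relative of the one in Dombry and Eyi-Minko (2012), and the conditionally independent representation that accompanies it is of the type studied by Mai (2018). The block argument and its extension to non-monotone functions are due to Newman (1980, 1983). Association has already been used to obtain CLTs for excursion volumes (Bulinski et al., 2012; Spodarev, 2014), and Koch (2017) applied such a result to threshold damage functions.

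Section~\ref{Sec_Model} recalls the model. Section~\ref{Sec_Cov} contains the complete proof of the covariance formula, Section~\ref{Sec_Risk} treats the rates of diversification, and Section~\ref{Sec_Concl} concludes. We write $\nu$ for Lebesgue measure on $\R^2$ and $\vee$ for the maximum. The standard Gaussian distribution function, density and $\alpha$-quantile are $\Phi$, $\phi$ and $q_\alpha$. Measurability of a random field means joint measurability.

\section{Spatial risk measures and cost field model}
\label{Sec_Model}

\subsection{Spatial risk measures}

Let $\mathcal{A}$ be the family of compact subsets of $\R^2$ of positive area. For a measurable cost field $C$ with locally integrable paths and $A\in\mathcal{A}$, the loss per unit area is
\[
L_N(A,C)=\frac{1}{\nu(A)}\int_A C(\bx)\,\nu(\mathrm{d}\bx).
\]
Following Koch (2017, 2019b), a spatial risk measure is obtained by applying a classical risk measure to $L_N(A,C)$. We consider the variance, the value-at-risk $\mathrm{VaR}_\alpha$ (the lower $\alpha$-quantile) and the expected shortfall $\mathrm{ES}_\alpha=(1-\alpha)^{-1}\int_\alpha^1\mathrm{VaR}_u\dd u$, for $\alpha\in(0,1)$. The resulting spatial risk measures are denoted by $\mathcal{R}_2$, $\mathcal{R}_{3,\alpha}$ and $\mathcal{R}_{4,\alpha}$.

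Let $\lambda A$ be the dilation of $A$ by the factor $\lambda$ about its barycenter. A spatial risk measure $\mathcal{R}$ is asymptotically spatially homogeneous of order $-\kappa$ if, for each convex $A\in\mathcal{A}$,
\[
\mathcal{R}(\lambda A,C)=K_1(A,C)+K_2(A,C)\lambda^{-\kappa}+o(\lambda^{-\kappa}),\qquad\lambda\to\infty,
\]
with $K_2(A,C)\neq0$.

\subsection{Cost field model}

Let $W$ be a centred Gaussian field on $\R^2$ with stationary increments and variogram $\gamma(\bx)=\Var(W(\bx)-W(\bo))$, and set $Y(\bx)=\exp\{W(\bx)-\Var(W(\bx))/2\}$. Let $(U_i,Y_i)_{i\ge1}$ be the points, called \emph{storms}, of a Poisson process with intensity $u^{-2}\mathrm{d}u\times\Prob(Y\in\cdot)$, $u>0$. The simple Brown--Resnick field is
\begin{equation}
\label{Eq_BR}
Z(\bx)=\bigvee_{i\ge1}U_iY_i(\bx),\qquad\bx\in\R^2 .
\end{equation}
It is stationary (Kabluchko et al., 2009, Theorem 2).

Let $f\geq0$ be measurable with $r=\E[f(Y)]\in(0,\infty)$. The number of storms with $U_if(Y_i)>z$ is Poisson with mean $r/z$. Hence
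\begin{equation}
\label{Eq_Exp}
M=\bigvee_{i\ge1}U_if(Y_i)\ \text{ is a.s.\ attained, and $1/M$ is exponential with rate $r$.}
\end{equation}
In particular, $Z(\bx)$ is standard Fr\'echet and $\E[Z(\bx)^s]=\Gamma(1-s)$ for $s<1$.

The field with generalized extreme-value (GEV) parameters $\eta\in\R$, $\tau>0$ and $\xi\in\R$ is
\begin{equation}
\label{Eq_GEV}
X(\bx)=\eta+\tau\,\frac{Z(\bx)^\xi-1}{\xi},
\end{equation}
where the fraction is read as $\log Z(\bx)$ if $\xi=0$. The cost field for wind is $C=X^\beta$, with $\beta$ a positive integer.

\section{Covariance of powers of Brown--Resnick fields}
\label{Sec_Cov}

Fix $\bx_1,\bx_2\in\R^2$ and write $Z_j=Z(\bx_j)$ and $h=\sqrt{\gamma(\bx_2-\bx_1)}$. For $h>0$ and $\theta>0$, put
\[
w=\frac h2+\frac{\log\theta}{h},\qquad v=\frac h2-\frac{\log\theta}{h},\qquad a=\Phi(w),\qquad b=\frac{\Phi(v)}{\theta}.
\]
Say that storm $i$ is of type 1 if $Y_i(\bx_2)\le\theta Y_i(\bx_1)$, and of type 2 otherwise. Define
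\[
M_1=\bigvee_{i\text{ of type }1}U_iY_i(\bx_1),\qquad M_2=\bigvee_{i\text{ of type }2}U_iY_i(\bx_2)/\theta .
\]

\begin{Lem}
\label{Lem_Split}
Let $h,\theta>0$. The variables $1/M_1$ and $1/M_2$ are independent and exponential with rates $a$ and $b$. Moreover, $Z_1\vee(Z_2/\theta)=M_1\vee M_2$ and, up to a null set, $\{Z_2\le\theta Z_1\}=\{M_1>M_2\}$. On this event, $Z_1=M_1$.
\end{Lem}

\begin{proof}
The two types form independent Poisson processes. Weighting $\Prob$ by $Y(\bx_j)$ shifts the mean of $W$ by its covariance with $W(\bx_j)$. Thus $\log\{Y(\bx_2)/Y(\bx_1)\}$ becomes $\mathcal{N}(-h^2/2,h^2)$ for $j=1$ and $\mathcal{N}(h^2/2,h^2)$ for $j=2$. Therefore
\[
\E\big[Y(\bx_1)\Ind_{\{Y(\bx_2)\le\theta Y(\bx_1)\}}\big]=\Phi(w),\qquad
\E\big[Y(\bx_2)\Ind_{\{Y(\bx_2)>\theta Y(\bx_1)\}}\big]=\Phi(v),
\]
and \eqref{Eq_Exp} gives the rates.

Each storm contributes to $M_1\vee M_2$ the larger of $U_iY_i(\bx_1)$ and $U_iY_i(\bx_2)/\theta$, so $M_1\vee M_2=Z_1\vee(Z_2/\theta)$. If $M_1>M_2$, it follows that $Z_1=M_1\ge Z_2/\theta$. If $M_1<M_2$, every storm of either type has $U_iY_i(\bx_1)<M_2$, and so $Z_1<M_2\le Z_2/\theta$. Ties have probability zero.
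\end{proof}

We can now prove the main theorem, with the coefficients in the form given by Koch (2019a):
\begin{gather*}
C_1=\Phi(w)+\frac{\Phi(v)}{\theta},\qquad C_3=\frac{v\phi(w)}{h^2\theta}+\frac{w\phi(v)}{h^2\theta^2},\\
C_2=\left[\Phi(w)+\frac{\phi(w)}{h}-\frac{\phi(v)}{h\theta}\right]\left[\frac{\Phi(v)}{\theta^2}+\frac{\phi(v)}{h\theta^2}-\frac{\phi(w)}{h\theta}\right].
\end{gather*}

\begin{Th}[Koch, 2019a, Theorem 1]
\label{Th_Cov}
Let $Z$ be a simple Brown--Resnick field with any variogram. Let $\beta_1,\beta_2<1/2$ and $s=\beta_1+\beta_2$. Then
\[
\Cov\big(Z_1^{\beta_1},Z_2^{\beta_2}\big)=g_{\beta_1,\beta_2}(h)-\Gamma(1-\beta_1)\Gamma(1-\beta_2),
\]
where $g_{\beta_1,\beta_2}(0)=\Gamma(1-s)$ and, for $h>0$,
\[
g_{\beta_1,\beta_2}(h)=\int_0^\infty\theta^{\beta_2}\left[\Gamma(2-s)\,C_2\,C_1^{s-2}+\Gamma(1-s)\,C_3\,C_1^{s-1}\right]\mathrm{d}\theta .
\]
\end{Th}

\begin{proof}
Both powers are square integrable, and we must show that $\E[Z_1^{\beta_1}Z_2^{\beta_2}]=g_{\beta_1,\beta_2}(h)$. If $h=0$, then $Z_1=Z_2$ a.s.\ and this is clear. If $h>0$, Lemma~\ref{Lem_Split} gives
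\begin{equation}
\label{Eq_H}
H(\theta):=\E\big[Z_1^s\,\Ind_{\{Z_2/Z_1\le\theta\}}\big]=\int_0^\infty t^{-s}\,ae^{-at}\,e^{-bt}\dd t=\Gamma(1-s)\,a\,C_1^{s-1}.
\end{equation}
This smooth function is the distribution function of $Z_2/Z_1$ under the finite measure $Z_1^s\dd\Prob$. Hence
\[
\E\big[Z_1^{\beta_1}Z_2^{\beta_2}\big]=\E\big[Z_1^s\,(Z_2/Z_1)^{\beta_2}\big]=\int_0^\infty\theta^{\beta_2}H'(\theta)\dd\theta .
\]
Since $w+v=h$ and $w^2-v^2=2\log\theta$, we have $\phi(v)=\theta\phi(w)$. With primes denoting derivatives in $\theta$, this yields
\[
C_3=\frac{\phi(w)}{h\theta}=a',\qquad C_1'=-\frac{\Phi(v)}{\theta^2},\qquad C_2=\frac{\Phi(w)\Phi(v)}{\theta^2}=-a\,C_1'.
\]
By the product rule applied to \eqref{Eq_H}, $H'=\Gamma(2-s)C_2C_1^{s-2}+\Gamma(1-s)C_3C_1^{s-1}$.
\end{proof}

General margins are handled as in the original paper.

\begin{Corr}[Koch, 2019a, Theorem 2]
For $j=1,2$, let $X_j$ be obtained from $Z_j$ by \eqref{Eq_GEV} with parameters $\eta_j\in\R$, $\tau_j>0$ and $\xi_j\ne0$, and let $\beta_j$ be a positive integer with $\beta_j\xi_j<1/2$. Put
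\[
B_{j,k}=\binom{\beta_j}{k}\Big(\eta_j-\frac{\tau_j}{\xi_j}\Big)^{k}\Big(\frac{\tau_j}{\xi_j}\Big)^{\beta_j-k},\qquad e_{j,k}=(\beta_j-k)\xi_j .
\]
Then
\[
\Cov\big(X_1^{\beta_1},X_2^{\beta_2}\big)=\sum_{k=0}^{\beta_1}\sum_{l=0}^{\beta_2}B_{1,k}B_{2,l}\left\{g_{e_{1,k},e_{2,l}}(h)-\Gamma(1-e_{1,k})\Gamma(1-e_{2,l})\right\}.
\]
\end{Corr}

\begin{proof}
We have $X_j^{\beta_j}=\sum_kB_{j,k}Z_j^{e_{j,k}}$ with all $e_{j,k}<1/2$. Apply Theorem~\ref{Th_Cov} to each pair of terms.
\end{proof}

\section{Spatial risk measures induced by functions of Brown--Resnick fields}
\label{Sec_Risk}

Throughout this section, $Z$ is a measurable simple Brown--Resnick field with continuous variogram, and $p>2$ is such that
\begin{equation}
\label{Eq_J}
J=\int_{\R^2}\Phi\big(-\sqrt{\gamma(\bx)}/2\big)^{1-2/p}\,\nu(\mathrm{d}\bx)<\infty .
\end{equation}
The cost field is $C=F(Z)$, where $F:(0,\infty)\to\R$ is measurable and $\|F\|_p:=\E[|F(Z(\bo))|^p]^{1/p}<\infty$. By Fubini's theorem, its paths are a.s.\ locally integrable. For bounded Borel $V\subset\R^2$, we write
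\begin{gather*}
\mu=\E[C(\bo)],\qquad c_F(\bx)=\Cov(C(\bo),C(\bx)),\qquad\sigma_F^2=\int_{\R^2}c_F(\bx)\,\nu(\mathrm{d}\bx),\\
I_F(V)=\int_V\{C(\bx)-\mu\}\,\nu(\mathrm{d}\bx).
\end{gather*}
For $A\in\mathcal{A}$, we set $S_\lambda(F)=I_F(\lambda A)/\sqrt{\nu(\lambda A)}$, so that
\begin{equation}
\label{Eq_LN}
L_N(\lambda A,C)=\mu+\frac{S_\lambda(F)}{\lambda\sqrt{\nu(A)}} .
\end{equation}

\subsection{Spatial risk measures associated with variance}

\begin{Lem}
\label{Lem_Bound}
For all $\bx\in\R^2$, we have $0\le c_F(\bx)\le8\|F\|_p^2\,\Phi\big(-\sqrt{\gamma(\bx)}/2\big)^{1-2/p}$.
\end{Lem}

\begin{proof}
Take $\bx_1=\bo$ and $\bx_2=\bx$ in Section~\ref{Sec_Cov}. The case $h=0$ is trivial, so let $h>0$.

The proof of Lemma~\ref{Lem_Split} applies to any centred Gaussian pair $(W(\bx_1),W(\bx_2))$ whose difference has variance $h^2$. It gives $\Prob(Z_1\le z,Z_2\le\theta z)=e^{-(a+b)/z}$, so the law of $(Z_1,Z_2)$ depends only on $h$. For the lower bound we may thus take $W(\bx_1)$ and $W(\bx_2)$ independent and $\mathcal{N}(0,h^2/2)$. Given $(U_i)_{i\geq1}$, the variables $Z_1$ and $Z_2$ are then independent and identically distributed, whence
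\[
c_F(\bx)=\Var\big(\E[F(Z_1)\mid(U_i)_{i\geq1}]\big)\ge0 .
\]

For the upper bound, take $\theta=1$ and $\varepsilon=\Phi(-h/2)$, so that $a=b=1-\varepsilon$. Write $Z_j=M_j\vee M_j'$, where $M_j'$ is the maximum at $\bx_j$ over the storms not of type $j$. Then $M_j'$ is independent of $M_j$ and, by \eqref{Eq_Exp}, $1/M_j'$ is exponential with rate $\varepsilon$. Hence $\Prob(M_j'>M_j)=\varepsilon$.

Let $M_1^*$ and $M_2^*$ be copies of $M_1'$ and $M_2'$, independent of each other and of the storms. The variables $Z_j^*=M_j\vee M_j^*$ are independent and standard Fr\'echet. Outside an event $D$ of probability at most $4\varepsilon$, we have $Z_j=M_j=Z_j^*$ for both $j$. By H\"older's inequality,
\[
c_F(\bx)=\E\big[\{F(Z_1)F(Z_2)-F(Z_1^*)F(Z_2^*)\}\Ind_D\big]\le2\|F\|_p^2\,(4\varepsilon)^{1-2/p}.\qedhere
\]
\end{proof}

\begin{Th}
\label{Th_Var}
Under the assumptions of this section, for every bounded Borel set $V$,
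\begin{equation}
\label{Eq_VarBound}
\Var(I_F(V))\le\sigma_F^2\,\nu(V),\qquad\sigma_F^2\le8J\|F\|_p^2 .
\end{equation}
For every $A\in\mathcal{A}$, we have $\Var(S_\lambda(F))\to\sigma_F^2$ as $\lambda\to\infty$, that is,
\[
\mathcal{R}_2(\lambda A,C)=\frac{\sigma_F^2}{\nu(A)}\,\lambda^{-2}+o(\lambda^{-2}).
\]
Finally, $\sigma_F>0$ unless $F$ is almost everywhere constant.
\end{Th}

\begin{proof}
By Fubini's theorem,
\[
\Var(I_F(V))=\int_{\R^2}c_F(\bx)\,\nu\big(V\cap(V-\bx)\big)\,\nu(\mathrm{d}\bx),
\]
so Lemma~\ref{Lem_Bound} gives \eqref{Eq_VarBound}. For $V=\lambda A$, the ratio $\nu(V\cap(V-\bx))/\nu(V)$ equals $\nu(A\cap(A-\bx/\lambda))/\nu(A)$. It tends to $1$ by continuity of translations in $L^1$, and dominated convergence gives the limit.

If $\sigma_F=0$, then by \eqref{Eq_VarBound}, a.s., $I_F$ vanishes on all squares with rational corners. Thus, a.s., $C=\mu$ almost everywhere. By Fubini's theorem, $F(Z(\bx))=\mu$ a.s.\ for some $\bx$, so $F$ is almost everywhere constant.
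\end{proof}

\subsection{Central limit theorem and homothety}

We use the Harris inequality (Last and Penrose, 2017, Theorem 20.4): for a Poisson process with $\sigma$-finite intensity, two square-integrable functionals that do not decrease when a point is added have non-negative covariance.

For square-integrable functionals of the storms, write $T\ll\bar T$ if both $\bar T+T$ and $\bar T-T$ are non-decreasing in this sense. If $T\ll\bar T$ and $T'\ll\bar T'$, then
\[
0\le\Cov(\bar T+T,\bar T'\pm T')+\Cov(\bar T-T,\bar T'\mp T')=2\Cov(\bar T,\bar T')\pm2\Cov(T,T'),
\]
so $|\Cov(T,T')|\le\Cov(\bar T,\bar T')$. For $u\in\R$, we also have $\cos(uT)\ll|u|\bar T$ and $\sin(uT)\ll|u|\bar T$, and likewise for $T'$. Expanding into four real covariances gives Newman's inequality,
\begin{equation}
\label{Eq_Newman}
\big|\E[e^{\mathrm{i}u(T+T')}]-\E[e^{\mathrm{i}uT}]\,\E[e^{\mathrm{i}uT'}]\big|\le4u^2\,\Cov(\bar T,\bar T').
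\end{equation}

\begin{Th}
\label{Th_CLT}
Under the assumptions of this section, for every $A\in\mathcal{A}$,
\[
\lambda\,\{L_N(\lambda A,C)-\mu\}\overset{d}{\to}\mathcal{N}\big(0,\sigma_F^2/\nu(A)\big),\qquad\lambda\to\infty .
\]
\end{Th}

\begin{proof}
By \eqref{Eq_LN}, we must show that $S_\lambda(F)\overset{d}{\to}\mathcal{N}(0,\sigma_F^2)$.

1. \emph{Reduction to step functions.} If $\|G\|_p<\infty$, then \eqref{Eq_VarBound} bounds the $L^2$ distance between $S_\lambda(F)$ and $S_\lambda(G)$ by $\sqrt{8J}\,\|F-G\|_p$, uniformly in $\lambda$. Letting $\lambda\to\infty$ gives the same bound for $|\sigma_F-\sigma_G|$. By density, it is therefore enough to treat finite sums $F(z)=\sum_kd_k\Ind_{\{z>z_k\}}$. Put $\bar F(z)=\sum_k|d_k|\Ind_{\{z>z_k\}}$.

As $F$ is now bounded, the law of $I_F(V)$ is determined by its moments, and hence by the finite-dimensional distributions of $Z$. In particular, it is unchanged when $V$ is translated. We may also take $Z$ to be given by \eqref{Eq_BR} with a measurable version of $W$, which exists because $\gamma$ is continuous. Adding a storm can only increase $Z$, and the functions $\bar F\pm F$ are non-decreasing. Thus $I_F(V)\ll I_{\bar F}(V)$ for every bounded Borel set $V$.

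2. \emph{Blocks.} Tile the plane by squares of side $\ell$. Let $Q_1,\dots,Q_n$ be those that meet $\lambda A$, and let $V$ be their union. The area of $V$ lies between $\nu(\lambda A)$ and $\lambda^2$ times the area of the $(2\ell/\lambda)$-neighbourhood of $A$. Since $A$ is compact, $\nu(V)/\nu(\lambda A)\to1$ as $\lambda\to\infty$. Applying \eqref{Eq_VarBound} to $V\setminus\lambda A$ and to $\lambda A$, we get
\begin{equation}
\label{Eq_Boundary}
S_\lambda(F)-\frac{I_F(V)}{\ell\sqrt n}\to0\quad\text{in }L^2 .
\end{equation}
Set $\sigma_{F,\ell}^2=\Var(I_F(Q_1))/\ell^2$, fix $t\in\R$ and let $u=t/(\ell\sqrt n)$. Using \eqref{Eq_Newman} to split off the squares one at a time, and then \eqref{Eq_VarBound}, we obtain
\begin{align*}
\big|\E[e^{\mathrm{i}uI_F(V)}]-\E[e^{\mathrm{i}uI_F(Q_1)}]^n\big|
&\le4u^2\sum_{j<k}\Cov\big(I_{\bar F}(Q_j),I_{\bar F}(Q_k)\big)\\
&=2u^2\big\{\Var(I_{\bar F}(V))-n\Var(I_{\bar F}(Q_1))\big\}
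\le2t^2\big(\sigma_{\bar F}^2-\sigma_{\bar F,\ell}^2\big).
\end{align*}
By the classical CLT, the $n$-th power tends to $\exp(-t^2\sigma_{F,\ell}^2/2)$. Together with \eqref{Eq_Boundary}, this gives
\[
\limsup_{\lambda\to\infty}\big|\E[e^{\mathrm{i}tS_\lambda(F)}]-\exp(-t^2\sigma_{F,\ell}^2/2)\big|\le2t^2\big(\sigma_{\bar F}^2-\sigma_{\bar F,\ell}^2\big).
\]
Now let $\ell\to\infty$. Theorem~\ref{Th_Var}, applied to the unit square, gives $\sigma_{F,\ell}\to\sigma_F$ and $\sigma_{\bar F,\ell}\to\sigma_{\bar F}$, which completes the proof.
\end{proof}

\subsection{Spatial risk measures associated with value-at-risk and expected shortfall}

\begin{Th}
\label{Th_VaR}
Under the assumptions of this section, for every $A\in\mathcal{A}$ and $\alpha\in(0,1)$, as $\lambda\to\infty$,
\begin{align*}
\mathcal{R}_{3,\alpha}(\lambda A,C)&=\mu+\frac{\sigma_F\,q_\alpha}{\sqrt{\nu(A)}}\,\lambda^{-1}+o(\lambda^{-1}),\\
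\mathcal{R}_{4,\alpha}(\lambda A,C)&=\mu+\frac{\sigma_F\,\phi(q_\alpha)}{(1-\alpha)\sqrt{\nu(A)}}\,\lambda^{-1}+o(\lambda^{-1}).
\end{align*}
\end{Th}

\begin{proof}
The limit law of $S_\lambda(F)$ has a continuous quantile function, so $\mathrm{VaR}_u(S_\lambda(F))\to\sigma_Fq_u$ for every $u\in(0,1)$. Moreover,
\[
\int_0^1\mathrm{VaR}_u(S_\lambda(F))^2\dd u=\E[S_\lambda(F)^2]\le\sigma_F^2 .
\]
These quantile functions are thus uniformly integrable, and their integrals over $(\alpha,1)$ converge to $\sigma_F\int_\alpha^1q_u\dd u=\sigma_F\phi(q_\alpha)$. Both expansions follow from \eqref{Eq_LN}.
\end{proof}

\subsection{Application to wind extremes}

\begin{Corr}[Koch, 2019a, Theorem 5, Point 3, Theorem 6 and Theorem 7, Point 2]
Let $X$ be a measurable Brown--Resnick field with GEV parameters $\eta\in\R$, $\tau>0$, $\xi\in\R$ and variogram $\gamma(\bx)=m(\bx'\Sigma^{-1}\bx)^{\psi/2}$, where $m>0$, $\psi\in(0,2]$ and $\Sigma$ is symmetric positive definite. Let $C=X^\beta$, where $\beta$ is a positive integer with $\beta\xi<1/2$. Then Theorems~\ref{Th_Var}--\ref{Th_VaR} apply, with
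\[
\mu=\E[X(\bo)^\beta],\qquad\sigma_F^2=\int_{\R^2}\Cov\big(X(\bo)^\beta,X(\bx)^\beta\big)\,\nu(\mathrm{d}\bx)\in(0,\infty).
\]
In particular, $\mathcal{R}_2$, $\mathcal{R}_{3,\alpha}$ (for $\alpha\neq1/2$) and $\mathcal{R}_{4,\alpha}$ are asymptotically spatially homogeneous of orders $-2$, $-1$ and $-1$, respectively.
\end{Corr}

\begin{proof}
By \eqref{Eq_GEV}, $C=F(Z)$ with $F(z)=\{\eta+\tau(z^\xi-1)/\xi\}^\beta$. This function takes each value at most twice, so it is not almost everywhere constant. Choose $p>2$ with $p\beta\xi<1$. Then $\|F\|_p<\infty$, since $Z(\bo)^{p\beta\xi}$ and all powers of $|\log Z(\bo)|$ are integrable. Finally, \eqref{Eq_J} follows from $\Phi(-h/2)\le e^{-h^2/8}$.
\end{proof}

\begin{Rq}
The requirement $K_2\ne0$ calls for $\sigma_F>0$. The criterion for this in Koch et al.\ (2019, Proposition 1) assumes that $F$ is non-decreasing, as asserted for the above $F$ in Koch (2019a, Lemma 3). That assertion fails when $\beta$ is even and $X(\bo)$ can be negative, which is always possible if $\xi\le0$. Theorem~\ref{Th_Var} covers these cases too.
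\end{Rq}

\section{Conclusion}
\label{Sec_Concl}

Sorting the storms by the ratio of their strengths at two sites reduces the covariance formula for powers of a Brown--Resnick field to the differentiation of \eqref{Eq_H}. The same sorting bounds the covariance of any damage function with a moment of order $p>2$. For a measurable field whose variogram is continuous and satisfies \eqref{Eq_J}, this two-site bound and the Harris inequality give the rates of spatial diversification, on all compact regions of positive area and for damage functions that need not be monotone.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Annals of Probability}, 10:1047--1050.
\item Bulinski, A., Spodarev, E., and Timmermann, F. (2012). Central limit theorems for the excursion set volumes of weakly dependent random fields. \emph{Bernoulli}, 18:100--118.
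\item Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Processes and their Applications}, 122:3790--3811.
\item Ghoudi, K., Khoudraji, A., and Rivest, L.-P. (1998). Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. \emph{Canadian Journal of Statistics}, 26:187--197.
\item Kabluchko, Z., Schlather, M., and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Annals of Probability}, 37:2042--2065.
\item Koch, E. (2017). Spatial risk measures and applications to max-stable processes. \emph{Extremes}, 20:635--670.
\item Koch, E. (2019a). Extremal dependence and spatial risk measures for insured losses due to extreme winds. arXiv:1804.05694, version of December 2019.
\item Koch, E. (2019b). Spatial risk measures and rate of spatial diversification. \emph{Risks}, 7:52.
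\item Koch, E. (2022). Correlation of powers of H\"usler--Reiss vectors and Brown--Resnick fields, and application to insured wind losses. arXiv:2203.00455.
\item Koch, E., Dombry, C., and Robert, C. Y. (2019). A central limit theorem for functions of stationary max-stable random fields on $\R^d$. \emph{Stochastic Processes and their Applications}, 129:3406--3430.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Mai, J.-F. (2018). Extreme-value copulas associated with the expected scaled maximum of independent random variables. arXiv:1802.10330.
\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics}, 74:119--128.
\item Newman, C. M. (1983). A general central limit theorem for FKG systems. \emph{Communications in Mathematical Physics}, 91:75--80.
\item Padoan, S. A., Ribatet, M., and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. \emph{Journal of the American Statistical Association}, 105:263--277.
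\item Resnick, S. I. and Roy, R. (1990). Multivariate extremal processes, leader processes and dynamic choice models. \emph{Advances in Applied Probability}, 22:309--331.
\item Spodarev, E. (2014). Limit theorems for excursion sets of stationary random fields. In \emph{Modern Stochastics and Applications}, pages 221--241. Springer.
\item Wang, Y. (2012). On the regular variation of ratios of jointly Fr\'echet random variables. \emph{Extremes}, 15; arXiv:1102.0771.
\end{list}

\end{document}
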